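# Private Set Union with Imperfect Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

In private set union every user holds at most $k$ items, and an $(\varepsilon,\delta)$-differentially private algorithm should report as many of the held items as it can, and no others. Dick et al. [2025] showed that the cost of a large $k$ disappears if the item histogram is predicted accurately in *every* coordinate. We determine what happens when a few coordinates are wrong.

Let $\tau=\sqrt{k\ln(1/\delta)}/\varepsilon$, and suppose some items are predicted to have at least $T$ holders, where $\mathrm{poly}(\ln(1/\delta)/\varepsilon)\le T\ll\tau$. We show that every private algorithm can be forced to miss $2^{\Omega(\tau/T)}$ correctly predicted items for each wrong one. We also give an efficient algorithm that never misses more than $2^{O(\tau/T)}$ per wrong item. For constant $\varepsilon$ and polylogarithmic $T$, one error therefore costs $2^{\tilde\Theta(\sqrt k)}$ items.

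The same methods determine the minimax utility for every profile of item counts, up to a constant factor and an additive $O(k)$, once very small counts are rounded to zero and a few extra items are allowed. If the sorted counts are at least $h_1\le h_2\le\cdots$, then the $i$-th item behaves as if its count were $h_i+\sum_{j\le i}h_j/j$. A single algorithm attains this bound for all profiles without any prediction.

## 1 Introduction

Private analyses of words, search queries or database keys often begin by finding out which of them occur in the data. This step is the *set union* problem [Korolova et al., 2009, Gopi et al., 2020].

**Definition 1.1** (Differentially private set union). *Let $\mathcal X$ be a countably infinite universe. A dataset $D\in\mathcal D_k$ is a finite multiset of bags $B_u\subseteq\mathcal X$ with $|B_u|\le k$, one for each user $u$. The count $\mathrm c(x)$ is the number of bags containing $x$. The class $\mathrm{UNION}_k(\varepsilon,\delta)$ consists of the algorithms $M$ that always output a subset of $\bigcup_u B_u$ and are $(\varepsilon,\delta)$-differentially private [Dwork et al., 2006]. That is,*
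$$\Pr[M(D)\in\mathcal S]\le e^\varepsilon\Pr[M(D')\in\mathcal S]+\delta$$
*for all events $\mathcal S$ and all $D,D'$ that differ by adding or removing one user.*

No such algorithm reports an item of count $c$ with probability above a certain value $\pi(c)$, which reaches $1$ at $c=O(\ln(1/\delta)/\varepsilon)$ [Cohen et al., 2021, Desfontaines et al., 2022]. The utility $\mathbb E|M(D)|$ is thus at most $\Pi(D)=\sum_x\pi(\mathrm c(x))$. Dick et al. [2025] proved that every algorithm obtains only an $\tilde O(1/k)$ fraction of $\Pi(D)$ on some dataset. They also found a way around this: given a correct prediction of the histogram, one can obtain all of $\Pi(D)$, for any $k$.

Their guarantee degrades with the $\ell_\infty$ error of the prediction, so one badly predicted item can erase it. Realistic predictions do have a few badly predicted items, and one would hope to give up on those and keep the others. So we ask: *how many frequent items must a private algorithm lose because of one rare item?*

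**Definition 1.2** (Price of an error). *A prediction at level $T$ is a finite set $A\subseteq\mathcal X$. An item $x\in A$ is* correct *if $\mathrm c(x)\ge T$, and an* error *otherwise. Let $\mathrm{price}(T)$ be the infimum of the numbers $p$ with the following property: for every $A$, some $M\in\mathrm{UNION}_k(\varepsilon,\delta)$ misses, in expectation and on every $D\in\mathcal D_k$, at most $p$ correct items per error.*

It is not obvious that the price is finite, since $A$ can be arbitrarily large. If it is finite, one might expect it to be about $kT$, which bounds the number of items sharing a user with an error. We show that it is finite, but can be exponentially larger than this.

### 1.1 Main results

Throughout, $0<\varepsilon\le1$, $\delta\le(\varepsilon/k)^4$, and $k$ exceeds a sufficiently large absolute constant. Asymptotic notation hides absolute constants, and a tilde also hides powers of $\ln(1/\delta)$. For a sufficiently large absolute constant $C$ we write
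$$L=\ln\frac1\delta,\qquad \tau=\frac{\sqrt{kL}}{\varepsilon},\qquad \kappa=\Big\lceil \frac{CL^3\ln^2k}{\varepsilon^2}\Big\rceil,\qquad K=\Big\lceil\frac{CkL\ln k}{\varepsilon}\Big\rceil .$$

**Theorem 1.1** (The price of an error). *There is an absolute constant $C'$ such that for all integers $4\kappa\le T\le\tau/C'$,*
$$\mathrm{price}(T)=2^{\Theta(\tau/T)}.\qquad\text{(Corollary 2.3 and Theorem 4.1)}$$
*Let $s=\varepsilon^2T^2/L$. The lower bound holds already with $O(s)$ errors in the entire dataset. In contrast, our algorithm misses no correct item if every bag contains at most $s/C'$ errors.*

In the worst case, then, a prediction that is wrong on a small fraction $\beta$ of many items lowers the count that an item needs from $\tau$ to $\Theta(\tau/\log(1/\beta))$, as long as this is at least $4\kappa$. Moreover, a predicted histogram that is exact on all but $k$ of $k^{100}$ items can guarantee only an $\tilde O(1/k)$ fraction of $\Pi(D)$ (Corollary 2.3).

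The interference between rare and frequent items also governs the problem without predictions. The quantity $\Pi(D)$ is the best utility that can be guaranteed given every count. We now ask what can be guaranteed given only lower bounds on the *sorted* counts.

**Definition 1.3** (Profiles). *A profile is a nondecreasing integer sequence $\mathbf h=(h_1,\dots,h_N)$ that starts with at least $K$ zeros and whose nonzero entries are at least $4\kappa$. For $D\in\mathcal D_k$, write $D\succeq\mathbf h$ if $D$ has at most $N$ distinct items and, whenever $h_i>0$, at least $N-i+1$ of them have count at least $h_i$. Define*
$$e_i=h_i+\sum_{j\le i}\frac{h_j}{j},\qquad \Psi(\mathbf h)=\sum_{i=1}^N\min\Big(1,\frac{e_i^2}{\tau^2}\Big),\qquad \Lambda(\mathbf h,y)=|\{i:e_i<y\}| .$$

Every dataset has a natural profile: sort its counts, round those below $4\kappa$ to zero, and prepend $K$ zeros. We call $e_i$ the *effective count*. For $Z$ zeros followed by copies of $T$, it is about $T(1+\ln(i/Z))$ for $i>Z$.

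**Theorem 1.2** (One algorithm for every profile). *There is an efficient $M^*\in\mathrm{UNION}_k(\varepsilon,\delta)$ such that for every profile $\mathbf h$ the following hold.*

1. *On every $D\succeq\mathbf h$, the algorithm $M^*$ has utility $\Omega(\Psi(\mathbf h))$ and misses $O(\Lambda(\mathbf h,O(\tau)))$ items of the union (Theorem 3.4).*
2. *Every $M\in\mathrm{UNION}_k(\varepsilon,\delta)$, even one designed for $\mathbf h$, has utility $O(\Psi(\mathbf h)+k)$ on some $D\succeq\mathbf h$. It also misses $\Omega(\Lambda(\mathbf h,\Omega(\tau)))$ items in expectation on some $D\succeq\mathbf h$ (Theorem 2.4).*

**A note about small counts.** The lower bound in Theorem 1.1 holds for all $T\ge L/(8\varepsilon)$, but our algorithms promise nothing for counts below $\kappa$. The range of Theorem 1.1 is nonempty once $k$ exceeds a fixed polynomial in $L/\varepsilon$. We leave the price for smaller $T$ open, and we have not optimized constants.

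### 1.2 Related work

Most set union algorithms let each user spread a bounded weight over their bag and then threshold noisy totals [Korolova et al., 2009, Gopi et al., 2020, Swanberg et al., 2023, Chen et al., 2025]. Harrison and Manurangsi [2026] improve the thresholding step. If all bags are full and all counts equal $T\ll\sqrt k$, weight vectors of unit $\ell_2$ norm give the average item a weight of at most $T/\sqrt k$. Such weighting therefore misses most items even when there are no errors.

Dick, Joseph and Raman [2026] bound the missing mass of the weighted Gaussian mechanism, and prove a lower bound for Zipfian data that does not grow with $k$. The closest work is that of Dick et al. [2025], who introduced predictions to this problem. Comparing against an algorithm that knows the instance up to relabeling follows Orlitsky and Suresh [2015].

Our lower bound builds on fingerprinting [Tardos, 2008, Bun et al., 2014], which Dick et al. [2025] also apply to set union. We use a discrete form of Tardos's arcsine distribution, and the groups of users by which Steinke and Ullman [2016] gain a factor $\sqrt L$. The new step is to apply fingerprinting between two sets of items that are *both* frequent, and to chain these comparisons along a tree.

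Removing users who have spent their budget is the idea of individual charging [Kaplan et al., 2021, Feldman and Zrnic, 2021, Cohen and Lyu, 2023]. Noisy peeling appears in private graph algorithms [Dhulipala et al., 2022]. Paying only for coins that land heads is in the spirit of Gupta et al. [2010], and our reporting rule is in the spirit of bounded noise [Dagan and Kur, 2022]. Removing users makes other items rare, which removes further users. Our algorithm controls this cascade, and our lower bound shows that no algorithm avoids the resulting loss.

## 2 Impossibility results

The hard datasets consist of communities of users arranged in a tree. Adjacent communities share items in varying proportions, and privacy forces an algorithm to treat the two communities almost alike. Omitted proofs are in Appendix A.

Let $m=\lfloor k/4\rfloor$ and $r=\lfloor L/(8\varepsilon)\rfloor\ge L/(16\varepsilon)$. If $D'$ results from removing at most $2r$ users from $D$, then group privacy and $\varepsilon\ge\delta^{1/4}$ give
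$$\Pr[M(D)\in\mathcal S]\le e^{2r\varepsilon}\big(\Pr[M(D')\in\mathcal S]+\delta/\varepsilon\big)\le\delta^{-1/4}\Pr[M(D')\in\mathcal S]+\sqrt\delta. \tag{1}$$

**Definition 2.1** (Tree dataset). *Take a rooted tree in which every non-root node has at most two children. Node $v$ has $T_v$ users, numbered from $1$, where $T_v=0$ or $T_v\ge r$. The root has no users, and $T_v\ge T_p$ whenever $p$ is the parent of $v$.*

*For such a pair let $t=\lceil T_v/r\rceil$. For $g\in[t]$,* block *$g$ consists of the users of $v$ and of $p$ whose numbers lie in $((g-1)r,gr]$. Node $v$ owns two kinds of items.*

- *It has $m$* local *items, held by exactly the users of $v$.*
- *It has $m_v\in[1,m]$* bridge *items. Each bridge item $x$ independently draws a set $I_x\subseteq[t]$. The set has size $j\in\{0,\dots,t\}$ with probability $\mu_j\propto(j+1)^{-1/2}+(t-j+1)^{-1/2}$, and is uniform given its size. Within block $g$, the item is held by the users of $v$ if $g\in I_x$, and by the users of $p$ otherwise.*

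*Finally, the items are named by a uniformly random bijection with a fixed subset of $\mathcal X$. A fixed collection of further users, holding other items, may be added.*

Every bag has at most $4m\le k$ items, and a bridge item of $v$ has count between $T_p$ and $T_v$. Fix $M\in\mathrm{UNION}_k(\varepsilon,\delta)$. Let $q_v$ and $q'_v$ be the expected fractions of the local and bridge items of $v$ that $M$ reports, and set $q=0$ at the root.

**Lemma 2.1** (Crossing a bridge). *If $p$ is the parent of $v$, then*
$$\sqrt{\max(q_v,q_v')}\le\sqrt{q_p}+\frac{600\,\varepsilon T_v}{\sqrt{m_vL}} .$$

*Proof sketch.* A bridge item with $I_x=\emptyset$ has the same holders as a local item of $p$, and one with $I_x=[t]$ has the same holders as a local item of $v$. If the reporting probability grew quickly with $|I_x|$, the output would be correlated with the bits $\mathbb 1[g\in I_x]$ for some block $g$. Removing that block removes all information about those bits, so (1) limits the correlation. $\square$

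When $m_v=m$, the increment is $O(T_v/\tau)$. The reporting probability therefore needs many levels to recover from zero, and each level doubles the number of items.

**Theorem 2.2.** *Let $T\ge r$, $J\ge1$ and $N\ge2J+k$ be integers, and let $H$ be a histogram giving count $T$ to $N$ items. For every $M\in\mathrm{UNION}_k(\varepsilon,\delta)$ there is a $D\in\mathcal D_k$ whose histogram equals $H$, except that at most $J$ items have smaller counts, such that*
$$\mathbb E|M(D)|\le k+N\cdot O\!\left(\frac{\varepsilon^2T^2}{L}\Big(\frac1J+\frac{\log^2(N/J)}{k}\Big)\right).$$

*Proof.* Let $m_0=\min(J,m)$ and $b=\lfloor J/m_0\rfloor$. Give the root $b$ children, each with $m_0$ bridge items. This uses $b(m_0+m)\le N$ items. Add further nodes with $m$ bridge items in breadth-first order, two children per node, until fewer than $2m$ items remain. Every non-root node has $T$ users. Give each remaining item to $T$ further users with singleton bags.

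Only the $bm_0\le J$ items on the bridges at the root can have a count other than $T$. There are at most $N/m$ non-root nodes and $bm\ge J/2$, so the depth is $O(\log(N/J))$. Summing Lemma 2.1 along the path to any node $v$ gives
$$\sqrt{\max(q_v,q'_v)}=O\!\left(\frac{\varepsilon T}{\sqrt L}\Big(\frac1{\sqrt{m_0}}+\frac{\log(N/J)}{\sqrt m}\Big)\right).$$
The claimed bound thus holds on average over the random dataset, and hence for one of its values. $\square$

**Corollary 2.3.** *There is an absolute constant $C'$ such that the following hold.*

1. *Let $r\le T\le\tau/C'$ and $J\ge C'\varepsilon^2T^2/L$. There is a prediction at level $T$ for which every $M\in\mathrm{UNION}_k(\varepsilon,\delta)$ misses $J\cdot2^{\Omega(\tau/T)}$ correct items in expectation, on some dataset with at most $J$ errors.*
2. *For every $N\ge k^2$ there is a histogram $H$ on $N$ items for which every such $M$ has $\mathbb E|M(D)|/\Pi(D)=O(L\log^2N/k)$, on some $D$ that matches $H$ on all but $k$ items.*

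*Proof.* For the first claim, apply Theorem 2.2 with $N=J2^{\lfloor a\tau/T\rfloor}$. If $a$ is a small constant and $C'$ is large, the utility is at most $k+N/4$. Since $k\le J(\tau/T)^2$ and $\tau/T\ge C'$, we also have $J+k\le N/4$. So at least $N/2$ correct items are missed in expectation.

For the second claim, take $J=k$ and let $T$ be the least count with $\pi(T)=1$. Then $T=O(L/\varepsilon)$, $T\ge r$ by (1), and $\Pi(D)\ge N-k$. $\square$

Letting the communities grow with their depth gives the bound for a general profile.

**Theorem 2.4.** *There is an absolute constant $a>0$ such that the following holds for every profile $\mathbf h$ and every $M\in\mathrm{UNION}_k(\varepsilon,\delta)$. On some $D\succeq\mathbf h$ we have $\mathbb E|M(D)|=O(\Psi(\mathbf h)+k)$. On some $D\succeq\mathbf h$, the algorithm misses at least $\Lambda(\mathbf h,a\tau)/30$ items of the union in expectation.*

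*Proof sketch.* Place the items in a binary tree in order of increasing count. The path to the $i$-th item passes through communities whose sizes are entries of $\mathbf h$ at geometrically spaced ranks. Their sum is controlled by the effective count. $\square$

## 3 Algorithms with utility guarantees

### 3.1 A peeling algorithm

The algorithm counts every item repeatedly, truncating the count at $T_j$ in round $j$. An item that stays above the truncation level collects a large score that does not depend on any single user. An item that falls near or below that level accumulates *lag*, which bounds the influence of each active holder on its score. Users whose items have too much lag retire. Retirement is randomized, so that the effect of one user on the retirement of others is hidden as well.

A *schedule* is a sequence of integers $\kappa\le T_1\le\dots\le T_R\le1/\delta$ with $R\le k$. Let $\bar\tau=C\tau$ and $\sigma(z)=1/(1+e^{-z})$. A *coin with logit* $z\in[-4L,4L]$ lands heads with probability $\sigma(z)$, except that the probability is $0$ at $z=-4L$ and $1$ at $z=4L$. Define
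$$\phi(y)=\begin{cases}1&y\le1\\ \big((k+1)^{2-y}-1\big)/k&1\le y\le2\\0&y\ge2,\end{cases}\qquad G(z)=\frac{R\kappa}{16L}(z+4L)+\frac{\bar\tau}{8}\int_{-4L}^z\sqrt{\sigma'(y)}\,dy .$$

---

**Algorithm 1** `Peel`

**Input:** Dataset $D\in\mathcal D_k$ and a schedule $T_1,\dots,T_R$.

1. Make all users active and set $\lambda_0(x)=0$ for all $x$.
2. For $j=1,\dots,R$:
   - (a) Let $\mathrm c_j(x)$ be the number of active users holding $x$. Set the lag $\lambda_j(x)=\lambda_{j-1}(x)+\phi(\mathrm c_j(x)/T_j)$.
   - (b) For each active user $u$, compute the load $\ell_j(u)=\big(\frac1k\sum_{x\in B_u}\lambda_j(x)^2\big)^{1/2}$.
   - (c) For each active user $u$, toss a coin with logit $8L(\ell_j(u)-9/2)$, clipped to $[-4L,4L]$. On heads, $u$ retires and is inactive in all later rounds.
3. Let $\theta(x)=\sum_j\min(\mathrm c_j(x),T_j)$ be the score of $x$. Report $x$ if a coin with logit $G^{-1}(\min(\theta(x),G(4L)))$ lands heads.

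---

A user never retires at load at most $4$, and always retires at load at least $5$. Items outside the union have score zero and are never reported. Each round therefore takes time linear in the size of the input.

**Lemma 3.1.** *For every schedule, `Peel` is $(\varepsilon/3,\delta/3)$-differentially private.*

*Proof sketch.* We show that the output together with the retirement times of all *other* users hides a given user $u$. When those times are fixed, the load of $u$ bounds its effect on the scores by $O(\sqrt k)$ in $\ell_2$ norm, regardless of $R$. User $u$ affects other loads only through items with few active holders, and this effect has $\ell_2$ norm $O(\ln k/\sqrt\kappa)$. Since each user retires at most once, we pay for it only once. The full proof is in Appendix B. $\square$

**Lemma 3.2.** *An item with score $\theta\ge R\kappa$ is reported with probability at least $\min(1,\theta^2/\bar\tau^2)$.*

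*Proof.* Let $z>-4L$ be its logit. If $z=4L$, the item is always reported. Otherwise, since $\int_{-\infty}^z\sqrt{\sigma'}=2\arcsin\sqrt{\sigma(z)}\le4\sqrt{\sigma(z)}$, we have
$$\theta=G(z)\le R\kappa/2+\bar\tau\sqrt{\sigma(z)}/2 .$$
This gives $\sigma(z)\ge\theta^2/\bar\tau^2$. $\square$

An item of the union *starts lagging* in the first round $j$ with $\mathrm c_j(x)<2T_j$. An item that never lags has score $\sum_jT_j\ge R\kappa$. The next lemma bounds the cascade of retirements.

**Lemma 3.3.** *Suppose that, for every $j$, at most $J2^j$ items satisfy $0<\mathrm c(x)<4T_j$. Then in every execution at most $4J2^R$ items ever lag.*

*Proof.* Suppose $a_j$ items start lagging in round $j$, and $n_j$ users retire in that round. Put $W_j=\sum_{i\le j}2T_ia_i$, with $W_j=0$ for $j\le0$.

In round $l\ge i$, an item that started lagging in round $i$ has fewer than $2T_i$ active holders and lag at most $l-i+1$. The squared lags of a retiring user sum to more than $16k$. Hence $16kn_l\le\sum_{i\le l}2T_ia_i(l-i+1)^2$, and summing over $l<j$ gives
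$$k\sum_{l<j}n_l\le\frac1{16}\sum_{d\ge1}d^2W_{j-d}.$$

An item that starts lagging in round $i\le j$ either has $\mathrm c(x)<4T_j$, or has lost more than $2T_i$ holders before round $j$. Each retired user held at most $k$ items, so
$$W_j\le2T_jJ2^j+\frac1{16}\sum_{d\ge1}d^2W_{j-d}.$$
Since $\sum_dd^22^{-d}=6$ and the schedule is nondecreasing, induction gives $W_j\le4T_jJ2^j$. Thus $a_j\le2J2^j$, and summing over $j$ finishes the proof. $\square$

### 3.2 Choosing the schedule privately

Lemma 3.3 suggests taking $T_j$ as large as possible while letting the number of rare items double in each round. Let $\mathcal T=\{\kappa,2\kappa,4\kappa,\dots,T_*\}$, where $T_*$ is the first term that is at least $\bar\tau$. For $T\in\mathcal T\cup\{\infty\}$ let $n(T)=|\{x:0<\mathrm c(x)<4T\}|$.

---

**Algorithm 2** `AdaptivePeel`

**Input:** Dataset $D\in\mathcal D_k$.

1. For each $T\in\mathcal T\cup\{\infty\}$, set $\hat n(T)=n(T)+K/2+\zeta_T$. Here $\zeta_T$ is independent Laplace noise of scale $3k(|\mathcal T|+1)/\varepsilon$, clipped to $[-K/2,K/2]$.
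2. For $j\ge1$, let $t_j$ be the largest $T\in\mathcal T$ with $\hat n(T)\le K2^j$, or $0$ if there is none. Let $j^*$ be the least $j\ge 1$ with $t_1+\dots+t_j\ge\bar\tau$ or $K2^j\ge\hat n(\infty)/32$.
3. Run `Peel` with the nonzero terms of $t_1,\dots,t_{j^*}$ as its schedule, if there are any. Run it again with the one-round schedule $T_*$. Output the union of the results.

---

Both schedules are valid, because $T_*\le1/\delta$ and the number of rounds is at most $\bar\tau/\kappa+1\le\sqrt k+1$.

**Theorem 3.4.** *`AdaptivePeel` belongs to $\mathrm{UNION}_k(\varepsilon,\delta)$. For every profile $\mathbf h$ and every $D\succeq\mathbf h$, its utility is $\Omega(\Psi(\mathbf h))$, and it always misses at most $128\,\Lambda(\mathbf h,16\bar\tau)$ items of the union.*

*Proof.* **Privacy.** Each $n(T)$ has sensitivity $k$, so Step 1 without clipping is $(\varepsilon/3,0)$-private. Since $|\mathcal T|=O(\ln k)$, clipping occurs with probability at most $\delta^2$. Step 1 is therefore $(\varepsilon/3,\delta/3)$-private. Lemma 3.1 and composition give the claim.

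**The schedule.** We always have $n(T)\le\hat n(T)\le n(T)+K$. Let $\Sigma=t_1+\dots+t_{j^*}$, and suppose $j_0$ of these terms are zero. Apply Lemma 3.3 with $J=K2^{j_0}$, and then Lemma 3.2. Given the retirements,
$$\text{all but }4K2^{j^*}\text{ items of the union are reported with probability at least }\min(1,\Sigma^2/\bar\tau^2). \tag{2}$$

Let $i=K2^{l-1}\le N$ with $l\ge1$. Fewer than $i$ items have a positive count below $h_i$. So every $T\in\mathcal T$ with $4T\le h_i$ has $\hat n(T)\le i+K\le K2^l$. As $h_i$ is zero or at least $4\kappa$, this gives $t_l\ge\min(h_i/8,\bar\tau)$. Splitting the harmonic sum into dyadic ranges gives $e_{K2^{j-1}}\le2\sum_{l\le j}h_{K2^{l-1}}$. Hence
$$t_1+\dots+t_j\ge\min(e_{K2^{j-1}}/16,\ \bar\tau)\qquad\text{whenever }K2^{j-1}\le N. \tag{3}$$

**Missed items.** Let $\Lambda=\Lambda(\mathbf h,16\bar\tau)\ge K$, and choose $j$ with $\Lambda<K2^{j-1}\le2\Lambda$. If $K2^{j-1}>N$, the union has at most $2\Lambda$ items. Otherwise (3) gives $j^*\le j$, so $K2^{j^*}\le4\Lambda$. If $\Sigma\ge\bar\tau$, then at most $16\Lambda$ items are missed by (2). If $\Sigma<\bar\tau$, the stopping rule shows that the union has at most $\hat n(\infty)\le128\Lambda$ items.

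**Utility.** Let $i_0=\lfloor N/128\rfloor$ and $e_0=0$. Every $i$ satisfies $e_i\le e_{i_0}+8h_i$, so
$$\Psi(\mathbf h)=O\Big(\sum_i\min(1,h_i^2/\tau^2)+N\min(1,e_{i_0}^2/\tau^2)\Big).$$
By Lemma 3.2, the one-round run obtains a constant fraction of the first term.

For the second term assume $e_{i_0}>0$. Then $K<i_0$, and the union has at least $127N/128$ items. Minimality of $j^*$ gives $4K2^{j^*}\le\max(8K,\hat n(\infty)/4)\le N/3$, so (2) applies to at least $N/2$ items. If $\Sigma\ge\bar\tau$ we are done. Otherwise $i_0\le\hat n(\infty)/64\le K2^{j^*-1}\le N$, and (3) gives $\Sigma\ge e_{i_0}/16$. $\square$

## 4 Leveraging a prediction

A prediction lets us discard most rare items before looking at the data. It also lets us fix the schedule in advance, which removes the additive term $K$.

**Theorem 4.1.** *Let $A$ be a prediction at level $T$, where $4\kappa\le T\le\tau$. There is an $M_A\in\mathrm{UNION}_k(\varepsilon,\delta)$, running in $O(\tau/T)$ linear-time rounds, such that the following hold with probability one on every $D\in\mathcal D_k$.*

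1. *If there are $J$ errors, then $M_A$ misses at most $J\cdot2^{O(\tau/T)}$ correct items.*
2. *If every bag contains at most $\varepsilon^2T^2/(C'L)$ errors, for a large absolute constant $C'$, then $M_A$ reports every correct item.*

*Proof.* Let $T'=\lfloor T/4\rfloor$ and $R=\lceil\bar\tau/T'\rceil=O(\tau/T)$. The algorithm intersects every bag with $A$ and runs `Peel` for $R$ rounds with $T_j=T'$. This is a valid schedule, so privacy follows from Lemma 3.1. An item that never lags has score $RT'\ge\bar\tau$, and Lemma 3.2 shows that it is always reported.

Every item of $A$ with count below $4T'$ is an error. By Lemma 3.3, at most $4J2^R$ items lag, which proves the first claim.

For the second claim, take $C'$ large enough that each bag has at most $16k/R^2$ errors. Until some user retires, only errors have positive lag, and their lag is at most $R$. Every load is therefore at most $4$. So no user ever retires, and no correct item lags. $\square$

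Together with Corollary 2.3, this proves Theorem 1.1.

Given a predicted histogram $H$, we may take $A=\{x:H(x)\ge2T\}$. If $H_D$ is the true histogram, there are at most $\|H-H_D\|_1/T$ errors, and so
$$|M_A(D)|\ge|A|-2^{O(\tau/T)}\,\|H-H_D\|_1/T .$$

The proof also applies with no prediction, by skipping the intersection with $A$. The algorithm then misses at most $2^{O(\tau/T)}$ items for each item of the union whose count is below $T$. The datasets of Corollary 2.3 show that this exponent is optimal too, for $T\le\tau/C'$.

# Appendices

## A Impossibility results: proofs

### A.1 Proof of Lemma 2.1

If $T_v=0$, the items of $v$ have no holders and are never reported. So assume $T_v\ge r$. Write $n=m_v$ and $\eta=t\sqrt{L/n}$. Since $t\le2T_v/r\le32\varepsilon T_v/L$, it suffices to prove
$$\sqrt{\max(q_v,q'_v)}\le\sqrt{q_p}+18\eta .$$

Let $w_j=n\mu_j$ be the expected number of bridge items of $v$ with $|I_x|=j$. The normalizing constant of $\mu$ is at most $4\sqrt{2t}$. Therefore
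$$w_j=w_{t-j}\ge\frac{n}{8\sqrt{tj}}\quad(1\le j\le t),\qquad w_0=w_t\ge\frac n{8\sqrt t}.$$
Define $f_j$ so that $f_jw_j$ is the expected number of these items that are reported. Let $F=\max_jf_j$, attained at $j=i$. Note that $q'_v=\sum_j\mu_jf_j\le F$.

**A test for each block.** For $g\in[t]$ and $I\subseteq[t]$ of size $j$, put
$$\xi_g(I)=\begin{cases}1/(jw_j)&g\in I,\ j\le i\\-1/((t-j)w_j)&g\notin I,\ j<i\\0&\text{otherwise.}\end{cases}$$
For $I$ distributed like $I_x$, these functions have three properties.

- (a) $\sum_g\xi_g(I)=(\mathbb 1[j=i]-\mathbb 1[j=0])/w_j$.
- (b) $\mathbb E[\xi_g(I)\mid I\setminus\{g\}]=0$. Indeed, a given set of size $j$ has probability $w_j/(n\binom tj)$, and $(j+1)\binom t{j+1}=(t-j)\binom tj$.
- (c) $|\xi_g|\le8\sqrt t/n$, and $\mathbb E\,\xi_g^2\le\frac2{tn}\sum_{j=1}^t\frac1{jw_j}\le32/n^2$.

Let $\nu_g(I)=\mathbb E[\xi_g^2\mid I\setminus\{g\}]$. For an output $S$, let $Z_g(S)$ and $V_g(S)$ be the sums of $\xi_g(I_x)$ and of $\nu_g(I_x)$, respectively, over the bridge items $x$ of $v$ that lie in $S$. Fix $0<\alpha\le n/(8\sqrt t)$.

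Let $D'$ be $D$ without the users of block $g$, and let $S'=M(D')$. Condition on the names, the other bridges, and all the sets $I_x\setminus\{g\}$. These determine $D'$, so the bits $\mathbb 1[g\in I_x]$ are independent of each other and of $S'$. By (b), (c), and the inequality $e^y\le1+y+y^2$ for $y\le1$,
$$\mathbb E\exp\big(\alpha Z_g(S')-\alpha^2V_g(S')\big)\le1 .$$
So the event $Z_g-\alpha V_g>L/\alpha$ has probability at most $\delta$ for the output $S'$.

Now apply (1) for each fixed value of the dataset's randomness, and average. For $S=M(D)$, the same event has probability at most $2\sqrt\delta$. We always have $Z_g\le8\sqrt t\le n/\alpha$, and $2n\sqrt\delta\le L$. Hence
$$\mathbb EZ_g(S)\le\alpha\,\mathbb EV_g(S)+2L/\alpha .$$

**Summing over blocks.** By (a), $\sum_g\mathbb EZ_g(S)=F-f_0$. By symmetry, $\sum_g\nu_g(I)$ depends only on $j=|I|$; call it $\bar\nu_j$. Then (c) gives
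$$\sum_g\mathbb EV_g(S)=\sum_jf_jw_j\bar\nu_j\le Fn\sum_g\mathbb E\,\xi_g^2\le32Ft/n .$$
Thus $F-f_0\le t(32\alpha F/n+2L/\alpha)$.

If $F\ge4\eta^2$, the choice $\alpha=\frac14\sqrt{nL/F}\le n/(8t)$ is allowed, and it gives $F-f_0\le16\eta\sqrt F$. Otherwise $\sqrt F<2\eta$. In both cases,
$$\sqrt F\le\sqrt{f_0}+16\eta. \tag{4}$$

**The two ends.** Condition on all the sets $I_x$ in the tree, but not on the names. Exchanging the names of two items with the same holders leaves the dataset unchanged, so such items are reported with the same probability. Let $\rho$ be this probability for items held by exactly the users of $p$, with $\rho=0$ if $T_p=0$.

Let $X$ be the number of bridge items of $v$ with $I_x=\emptyset$. It is binomial with mean $w_0$. We have $q_p=\mathbb E\rho$ and $f_0=\mathbb E[\rho X]/w_0$. By Cauchy–Schwarz,
$$|f_0-q_p|\le\sqrt{\mathbb E[\rho^2]\operatorname{Var}X}\,/\,w_0\le\sqrt{q_p/w_0}.$$
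It follows that $|\sqrt{f_0}-\sqrt{q_p}|\le w_0^{-1/2}\le\eta$, using $L\ge8$. The same argument gives $|\sqrt{f_t}-\sqrt{q_v}|\le\eta$. Combining these two bounds with (4) and $f_t\le F$ proves the lemma. $\square$

### A.2 Proof of Theorem 2.4

**The dataset.** Let $P=\lfloor N/(2m)\rfloor$ and $i^*=N-m\lceil P/2\rceil$. Since $N\ge K\ge40m$, we have $0.7N\le i^*\le0.8N$. The tree has root $0$ and further nodes $1,\dots,P$, and the parent of $v$ is $\lfloor v/2\rfloor$. All bridges have $m$ items. The community sizes are as follows.

- An inner node $v\le P/2$ has $T_v=h_{\min(i^*,\,2m(2v+1))}$. At the root this is $h_{2m}=0$.
- A leaf $v=P-l$, where $0\le l<\lceil P/2\rceil$, has $T_v=h_{N-lm}$.

These sizes satisfy Definition 2.1. Each of the remaining $N-2mP<2m$ items is given to $h_N$ users with singleton bags.

We check that $D\succeq\mathbf h$ always holds. The items of node $v$ have counts at least $T_{\lfloor v/2\rfloor}\ge h_{\min(i^*,2mv)}$. List the items by node, with the remaining ones last. The $i$-th item in this list has count at least $h_{\min(i^*,i)}$, which verifies the condition for $i\le i^*$. For $i>i^*$, choose $l$ with $N-(l+1)m<i\le N-lm$. The local items of the leaves $P-l,\dots,P$ are at least $N-i+1$ items of count at least $h_i$.

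**Path sums.** Let $Y_v$ be the sum of the community sizes on the path from the root to $v$. By Lemma 2.1, the expected fraction of the items of $v$ that are reported is $O(Y_v^2/\tau^2)$.

From a node $p\ge1$ to a child, the index $2m(2p+1)$ grows by a factor of at least $5/3$. If $i'\ge5i/3$, then $h_i\le2\sum_{i\le j<i'}h_j/j$, because $\ln(5/3)>1/2$. Nodes with $2m(2v+1)\le i^*$ are inner nodes, and for them we conclude that
$$Y_v\le2e_{2m(2v+1)}. \tag{5}$$
Every inner node has $2m(2v+1)\le N+2m<5i^*/3$. So on any path, at most one inner node has an index above $i^*$. Consequently $Y_v\le3e_{i^*}$ for inner nodes, and $Y_v\le3e_{i^*}+T_v$ for leaves.

**Utility.** Averaged over the random dataset, the utility is
$$O\Big(m+N\min(1,e_{i^*}^2/\tau^2)+\sum_lm\min(1,h_{N-lm}^2/\tau^2)\Big).$$
The second term is $O(\Psi(\mathbf h))$ because $i^*\le0.8N$. In the last sum, the term $l=0$ is at most $m$. Each term $l\ge1$ is at most the contribution of the indices $N-lm<i\le N-(l-1)m$ to $\Psi(\mathbf h)$. This proves the first claim.

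**Missed items.** Let $\Lambda=\Lambda(\mathbf h,a\tau)$, and let $Z\ge k$ be the number of zeros in $\mathbf h$. The nodes $v\ge1$ with $2m(2v+1)\le\min(\Lambda,i^*)$ own at least $\min(\Lambda,i^*)/2-3m\ge\Lambda/3-k$ items. By (5), if $a$ is small enough then at most half of these items are reported in expectation. At most $Z$ of them are absent from the union, because $D\succeq\mathbf h$. So some $D\succeq\mathbf h$ has at least $\Lambda/6-2Z$ missed items in expectation.

Next consider a dataset of singleton bags with counts $\max(h_i,1)$. It also satisfies $D\succeq\mathbf h$. Each of its $Z$ items of count one is reported with probability at most $\delta$, so at least $Z/2$ items are missed in expectation. Finally, $\max(\Lambda/6-2Z,\ Z/2)\ge\Lambda/30$. $\square$

## B Privacy of the peeling algorithm

We use two bounds on the privacy loss of a single coin. The second one charges the coin only if it lands heads.

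**Lemma B.1.** *Let $y\sim\mathrm{Bernoulli}(\sigma(z))$, and let $\mathcal L$ be the log-likelihood ratio of $y$ against $\mathrm{Bernoulli}(\sigma(z-d))$. If $\alpha\ge1$ and $\alpha|d|\le1/5$, then*
$$\mathbb E\,e^{\alpha\mathcal L-2\alpha^2d^2\sigma'(z)}\le1\qquad\text{and}\qquad\mathbb E\,e^{\alpha\mathcal L-5\alpha^2d^2y}\le1 .$$

*Proof.* Let $\psi(z)=\ln(1+e^z)$. Then $\mathcal L=dy+\psi(z-d)-\psi(z)$, and $\ln\mathbb Ee^{by}=\psi(z+b)-\psi(z)$ for every $b$. We have $\psi''=\sigma'$, and $\ln\sigma'$ is $1$-Lipschitz. Taylor's theorem therefore gives
$$\ln\mathbb Ee^{\alpha\mathcal L}\le\tfrac12(\alpha^2+\alpha)d^2e^{1/5}\sigma'(z),$$
which implies the first bound.

For the second, note that $\psi(z+b)-\psi(z)\le\sigma(z)(b+b^2)$ for $b\le1$. Apply this to $-d$ and to $b=\alpha d-5\alpha^2d^2$, which satisfies $|b|\le2\alpha|d|$. The logarithm of the expectation is then at most
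$$\sigma(z)\,(b+b^2-\alpha d+\alpha d^2)\le\sigma(z)\,(-5+4+1)\,\alpha^2d^2=0.\qquad\square$$

*Proof of Lemma 3.1.* In this proof the constants in $O(\cdot)$ do not depend on $C$. Let $D$ be $D'$ with one more user $u$, and use primes for quantities in the run on $D'$. Implement the coins of $u$ with uniform random numbers, and fix these numbers. It suffices to prove the privacy inequalities for each fixing.

A *transcript* lists the retirement coins of the users of $D'$, round by round, followed by the reporting coins of the items of $D$. A prefix of a transcript determines the active users in both runs, including whether $u$ is active. It therefore determines the logits $z$ and $z'$ of the next coin in the two runs. Write $d=z-z'$. The estimates below hold for every transcript, including those of probability zero.

Let $j_u$ be the last round in which $u$ is active. The load of $u$ was below $5$ before that round, and it grows by at most $1$ per round. Hence
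$$\sum_{x\in B_u}\lambda_{j_u}(x)^2\le36k,\qquad\sum_{x\in B_u}(\lambda_{j_u}(x)+1)^2\le49k. \tag{6}$$

**Retirement coins.** Let $\Delta(x)=\lambda'_R(x)-\lambda_R(x)$. Each round contributes a nonnegative amount to this difference, so $0\le\lambda'_j(x)-\lambda_j(x)\le\Delta(x)$ for all $j$. Round $j$ contributes a positive amount only if $x\in B_u$, $j\le j_u$ and $\mathrm c'_j(x)<2T_j$. For $x$ with $\Delta(x)>0$, let $i(x)$ be the first round that contributes.

The function $\ln(\phi+1/k)$ is $\ln(k+1)$-Lipschitz. For $T\ge\kappa$ this gives $\phi(y-1/T)-\phi(y)\le\frac{2\ln k}{T}(\phi(y)+1/k)$. Since the schedule is nondecreasing and $R\le k$,
$$\Delta(x)\le\frac{2\ln k}{T_{i(x)}}\big(\lambda_{j_u}(x)+1\big).$$

Say that a user $v\ne u$ is *exposed* to $x$ if $v$ holds $x$ and is active in round $i(x)$. Fewer than $2T_{i(x)}$ users are exposed to $x$. If the two lags of $x\in B_v$ differ in a round in which $v$ is active, then $v$ is exposed to $x$. By the triangle inequality, every retirement coin of $v$ therefore satisfies
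$$|d|\le d_v:=\frac{8L}{\sqrt k}\Big(\sum_{x:\ v\text{ exposed to }x}\Delta(x)^2\Big)^{1/2}.$$
Using (6), we obtain $\max_vd_v=O(L\ln k/\kappa)$ and
$$\sum_vd_v^2\le\frac{64L^2}{k}\sum_x2T_{i(x)}\Delta(x)^2=O\Big(\frac{L^2\ln^2k}{\kappa}\Big)=O\Big(\frac{\varepsilon^2}{CL}\Big). \tag{7}$$
Each user retires at most once. So (7) also bounds the sum of $d^2$ over the retirement coins that land heads.

**Reporting coins.** The scores differ only on $B_u$. For $x\in B_u$, the difference $\theta(x)-\theta'(x)$ is the number of rounds $j\le j_u$ with $\mathrm c_j(x)\le T_j$. This is at most $\lambda_{j_u}(x)\le R$. The logits $z_x,z'_x$ thus satisfy $|G(z_x)-G(z'_x)|\le\lambda_{j_u}(x)$.

The linear term of $G$ gives $|d_x|\le16L/\kappa\le1$. The integral term, the Lipschitz property of $\ln\sigma'$, and (6) give
$$\sum_xd_x^2\max\big(\sigma'(z_x),\sigma'(z'_x)\big)\le\frac{64e}{\bar\tau^2}\sum_{x\in B_u}\lambda_{j_u}(x)^2=O\Big(\frac{\varepsilon^2}{C^2L}\Big). \tag{8}$$

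**Combining the coins.** In any transcript, at most $k+2kT_RR\le\delta^{-2}$ coins have $d\ne0$. Modify both runs so that these coins use the probabilities $\sigma(z)$ and $\sigma(z')$ even at the endpoints $\pm4L$. Each probability moves by at most $\delta^4$, so each transcript distribution moves by at most $\delta^2$ in total variation.

Take $\alpha=12L/\varepsilon$. For large $C$, every coin has $\alpha|d|\le1/5$. Assign the penalty $5\alpha^2d^2y$ to a retirement coin with outcome $y$, and the penalty $2\alpha^2d^2\sigma'(z)$ to a reporting coin. By (7) and (8), the total penalty of any transcript is $O(L/C)\le2L$.

Let $\mathcal L$ be the total log-likelihood ratio between the modified runs. Applying Lemma B.1 to one coin at a time, conditionally on the earlier coins, gives $\mathbb Ee^{\alpha\mathcal L}\le e^{2L}$. Hence
$$\Pr[\mathcal L>\varepsilon/3]\le e^{2L-4L}=\delta^2 .$$
The same argument applies with the two runs exchanged. The modified runs are thus $(\varepsilon/3,\delta^2)$-indistinguishable, and the original runs are $(\varepsilon/3,4\delta^2)$-indistinguishable. The output is a function of the transcript, and $4\delta^2\le\delta/3$. $\square$
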